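\documentclass[preprint,showkeys,amsmath,amssymb]{revtex4}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\textit{#1}}

\begin{document}

\title{On the Inference of Generalized Curvature using Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a regular grid, the generalized curvature constraint of a Spartan
random field is estimated by averaging squares of linear combinations
of the data. For irregular grids, Elogne and Hristopulos replaced
this average by a kernel estimator with weights of both signs. We
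determine how accurate an estimator can be if it is to remain a sum
of squares. The field is centered, Gaussian and isotropic, it is
observed at $n$ independent uniform points of a cube, and the step is
proportional to the mean spacing. Over all continuous covariances
with variance at most one, the optimal root mean square error of a
sum of squares has exact order $n^{-1/11}$ in the plane and
$n^{-1/7}$ in three dimensions. Indefinite quadratic forms reach
$n^{-1/4}$ and $n^{-1/3}$. In every dimension $d\ge2$, for weakly
dependent fields with a possible nugget and spectral tail exponent
$\alpha\ge0$, the exact order is $n^{-\beta/(2\beta+\kappa_d)}$ with
$\beta=\alpha+(d-1)/2$. Here $\kappa_2=9/2$, $\kappa_3=\kappa_4=5$,
$\kappa_d=6$ for $5\le d\le9$, and $\kappa_d=7$ for $d\ge10$. These
numbers are determined by the spectra and the frequencies of small
distance graphs in the sampling network.
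\end{abstract}

\keywords{minimax lower bound, nonnegative quadratic estimator,
irregular sampling, distance graph}

\maketitle

\section{Introduction}

Data in hydrology, mining and environmental monitoring are usually
collected at scattered sites, whereas the simplest measures of
spatial continuity are defined on lattices. Inference for Spartan
random fields \cite{dth03} uses three such measures, called
constraints. They are the variance, the mean square of a
finite-difference gradient, and the mean square of a
finite-difference Laplacian, the \textit{generalized curvature}. On a
lattice, each is estimated by an average of squares. Elogne and
Hristopulos \cite{eh06} extended the estimators to random locations,
using a step of the order of the near-neighbor distance. Their
gradient estimator is again an average of squares. Their curvature
estimator is a signed combination of three kernel averages. For the
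non-differentiable fields of their Theorem~5, its relative bias at the
prescribed step does not tend to zero.

We ask how far the curvature estimator can be improved if it is to
have the form that it has on a lattice. Let
${\bf X}=(X(s_1),\ldots,X(s_n))^T$ denote the data. A \textit{sum of
squares} is an estimator ${\bf X}^TQ{\bf X}$, where the positive
semidefinite matrix $Q$ is an arbitrary measurable function of the
locations. Such a form can enter a Gaussian Gibbs energy with any
positive coefficient. The class includes every method that maps the
data linearly to a grid and then applies the lattice formula, for
example kriging with a fixed covariance, splines or local
polynomials. It also includes squared graph and finite-element
Laplacians.

Kernel estimators of covariances and variograms at irregular
locations go back to \cite{hall1,hall2}; the isotropic case is treated
in \cite{gs04}. More recent work includes nonparametric estimation of
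isotropic covariances \cite{wg}, and rates for spectral estimation at
irregular sites, with minimax lower bounds on grids \cite{ksh}. Sums
of squared higher-order differences at irregular sites are used for
the Mat\'ern family in \cite{lsw}. The work closest to our question
concerns variance components. LaMotte \cite{lamotte} and Pukelsheim
\cite{puk} characterized the existence of unbiased nonnegative
quadratic estimators, and Hartung \cite{hartung} characterized those
of minimum bias. These results concern a fixed finite-dimensional
model. In time series, nonnegative spectral windows cannot exploit
more than two derivatives \cite{andrews}. The loss found below has a
different, geometric origin, and it occurs even when no smoothness is
assumed. We know of no earlier lower bound of this kind.

We obtain three results for isotropic Gaussian fields at uniform
random locations, with a step proportional to the mean spacing.
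(1)~We prove a lower bound for all sums of squares, in every dimension
$d\ge2$. (2)~We construct sums of squares that attain it, on weakly
dependent classes for all $d$, and on all continuous covariances of
bounded variance for $d\le5$. The rate is slower by a power of $n$
than the usual kernel smoothing rate, which signed forms reach. Thus
an indefinite form, which the signed weights of \cite{eh06} allow, is
necessary for a quadratic estimator to be rate optimal. (3)~In a
growing domain with bounded step, the relative error of our
estimators tends to zero for every fixed non-constant field,
differentiable or not.

Section~\ref{sec:review} recalls the constraint, and
Section~\ref{sec:setting} states the conditions. The lower bound is
proved in Section~\ref{sec:lower}. The estimators are constructed in
Section~\ref{sec:upper}, and the rates are collected in
Section~\ref{sec:rates}.

\section{Review of the Generalized Curvature Constraint}
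\label{sec:review}

Let $X$ be a centered stationary Gaussian field on $\R^d$, $d\ge2$,
with covariance
\begin{equation}\label{eq:G}
G(x)=\tau^2\one_0(x)+\int e^{ik\cdot x}\,H(dk).
\end{equation}
Here $\one_0$ is the indicator of the origin, $\tau^2\ge0$ is the
nugget, and $H$ is a finite rotation-invariant measure. In terms of
the semivariogram $F=G(0)-G$, the curvature constraint at step $a$ is
\cite{eh06}
\begin{eqnarray*}
\phi_2(a)&=&\E\Big[\sum_{i=1}^d\{X(ae_i)+X(-ae_i)-2X(0)\}\Big]^2\\
&=&8d^2F(a)-4d(d-1)F(\sqrt2a)-2dF(2a).
\end{eqnarray*}
We take $a$ as the unit of length. Let $\sigma_r$ be the uniform
probability measure on the sphere $|x|=r$, with $\sigma_0=\delta_0$.
The quantity to be estimated is
\begin{equation}\label{eq:mu}
\phi(G):=\frac{\phi_2(1)}{2d}=\int G\,d\mu,\qquad
\mu=(2d+1)\delta_0-4d\,\sigma_1+2(d-1)\sigma_{\sqrt2}+\sigma_2 .
\end{equation}

For a finite signed radial measure $\nu$ we write $\|\nu\|$ for the
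total variation and $\hat\nu(k)=\int e^{ik\cdot x}\nu(dx)$. Then
\begin{equation}\label{eq:pair}
\int G\,d\nu=\tau^2\nu(\{0\})+\int\hat\nu\,dH .
\end{equation}
We use the standard expansion \cite[Ch.~VIII]{stein}
\begin{equation}\label{eq:bessel}
\hat\sigma_r(k)={\rm Re}\big[e^{ir|k|}S(r|k|)\big],\qquad
|S^{(j)}(t)|\le C_j\,t^{-(d-1)/2-j}\quad(t\ge1/2).
\end{equation}
The function $2d\,\hat\mu(k)$ is the mean of
$[\sum_i(2-2\cos k_i')]^2$ over $|k'|=|k|$. Hence $\hat\mu$ is positive
for $k\ne0$ and has order $|k|^4$ at zero. It tends to $2d+1$ at
infinity. Consequently
\begin{equation}\label{eq:w}
\hat\mu(k)\asymp w(k):=\min(1,|k|^4),\qquad
\phi(G)\asymp\|G\|_w:=\tau^2+\int w\,dH .
\end{equation}

\section{The Estimation Problem on Irregular Grids}
\label{sec:setting}

\subsection{Conditions}

Two conditions are in force throughout.
\begin{enumerate}
\item The locations $s_1,\ldots,s_n$ are independent and uniform in a
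cube $\Omega_n$, and they are independent of $X$.
\item The step is $a=\theta(|\Omega_n|/n)^{1/d}$ for a fixed
$\theta>0$.
\end{enumerate}
The second condition is a deterministic version of the near-neighbor
step of \cite{eh06}. In units of $a$ the cube has side
$L=n^{1/d}/\theta$, however fast $|\Omega_n|$ grows. The constants $c$
and $C$ may depend on $d$, $\theta$ and the exponent $\alpha$ below,
and $n$ is assumed large.

\subsection{Covariance Classes and Risks}

\begin{defi}
The class $\cG$ consists of all continuous isotropic covariances with
$G(0)\le1$. For $\alpha\ge0$, the class $\cG_\alpha$ consists of the
covariances (\ref{eq:G}) for which $H$ has a density $f$ and
\[
\|G\|_w\le1,\qquad H(|k|\ge t)\le t^{-\alpha}\quad(t\ge1),\qquad
\int w^2f^2\,dk\le1 .
\]
\end{defi}

The last inequality expresses weak dependence of the curvature field.
Suppose that a covariance has spectral density
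$O((1+|k|)^{-d-\alpha})$ in the original units, with
$0<\alpha<4-d/2$. Then $ca^{-\alpha}G(a\,\cdot)\in\cG_\alpha$ for all
$a$, because its spectral density is at most a small multiple of
$|k|^{-d-\alpha}$. The exponential model has $\alpha=1$.

\begin{defi}
For a class $\mathcal C$ of covariances, let
\[
R_n^+(\mathcal C)=\inf_{Q\succeq0}\ \sup_{G\in\mathcal C}
\Big\{\E\big[{\bf X}^TQ{\bf X}-\phi(G)\big]^2\Big\}^{1/2},
\]
where $Q=Q(s_1,\ldots,s_n)$ and the expectation is over the field and
the locations. The infimum over all symmetric $Q$ is denoted by
$R_n(\mathcal C)$.
\end{defi}

We put $\beta=\alpha+(d-1)/2$. The second term is the regularity at
positive lags that isotropy supplies through (\ref{eq:bessel}), an
effect known since Schoenberg \cite{schoenberg}. The exponent
$\kappa_d$ is defined in Table~\ref{tab:kappa}.

\begin{table}[h]
\begin{tabular}{c|cccc}
 &\quad$d=2$\quad&\quad$d=3,4$\quad&\quad$5\le d\le9$\quad&\quad$d\ge10$\\
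\hline\hline
$\kappa_d$&$9/2$&$5$&$6$&$7$\\
$(p,q)$&see (\ref{eq:M2})&$(0.46,0.46)$&$(0.39,0.39)$&$(0.4065,0.25)$\\
\hline
\end{tabular}
\caption{The exponent $\kappa_d$, and the weights of the test function
(\ref{eq:M}).}\label{tab:kappa}
\end{table}

\section{Lower Bound for Sums of Squares}
\label{sec:lower}

We construct a radial function $M_h$ with $\int M_h\,d\mu<0$ whose
matrix $[M_h]:=(M_h(s_i-s_j))_{i,j}$ is positive semidefinite except on
rare groups of points. A nearly unbiased sum of squares must put
substantial weight on these groups, and this forces a large variance.
The argument is a quantitative form of the convex duality that
underlies \cite{lamotte,puk}.

\subsection{Formalism}

Fix a smooth function $\psi$ with
$\one_{[-1/2,1/2]}\le\psi\le\one_{(-1,1)}$, and put
$\psi_{r,h}(x)=\psi((|x|-r)/h)$. Fix also a smooth, radial, positive
definite function $\chi$ that vanishes for $|x|\ge1$ and satisfies
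$0\le\chi\le\chi(0)=1$. For small $h>0$ and $d\ge3$ let
\begin{equation}\label{eq:M}
M_h=\one_0+p\,\psi_{1,h}-q\,\psi_{\sqrt2,h}-q\,\psi_{2,h}.
\end{equation}
In the plane two more terms are needed to control nearly collinear
points:
\begin{eqnarray}\label{eq:M2}
M_h&=&0.54\,\one_0+0.46\,\chi\big(\cdot/(A\sqrt h)\big)
+0.46\,\psi_{1,h}-0.46\,\psi_{\sqrt2,h}\nonumber\\
&&{}-0.41\,\psi_{2,h}-0.46\,\psi_{3,Ah}.
\end{eqnarray}
The absolute constant $A$ is chosen in Lemma~\ref{lem:test}. In all
cases $M_h(0)=1$.

Two points at distance $\rho$ are joined by an \textit{edge of type}
$r\in\{1,\sqrt2,2\}$ if $|\rho-r|<h$. In the plane there are also edges
of type $3$, where $|\rho-3|<Ah$, and of type $0$, where
$\rho<A\sqrt h$. Edges of nonzero type are called \textit{long}. The
matrix $[M_h]$ is block diagonal over the components of the resulting
graph on the sample.

A \textit{pattern} is a fixed connected graph with a type assigned to
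each edge. Its \textit{volume} is the Lebesgue measure of the
placements of its vertices, one of them pinned at the origin, in which
each edge has its assigned type. Since $L^d\asymp n$, the expected
number of copies of a pattern in the sample is at most $Cn$ times its
volume. A \textit{hinge} consists of two triangles with a common edge,
the \textit{spine}. Its other two vertices are the \textit{apexes}.

\subsection{Small Distance Graphs}

Parts (a) and (b) of the next lemma are small cases of the extremal
problem of Brualdi and Hoffman \cite{bh}. The proof uses the trace
argument for Nosal's bound on triangle-free graphs \cite{nosal}.

\begin{lem}\label{lem:spec}
The largest eigenvalue of the weighted adjacency matrix $W$ of a graph
is at most one in each of the following cases.

(a) There are at most four edges, of weight $0.46$.

(b) There are at most five edges, of weight $0.39$.

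(c) There are at most six edges, each heavy (weight $p=0.4065$) or
light (weight $q=0.25$). Every cycle has an even number of heavy
edges, and the graph is not a $K_4$ whose heavy edges form a
four-cycle.
\end{lem}

\pf Suppose that $\lambda_1>1$. Since
$\sum_{i>1}|\lambda_i|^3\le(\sum_{i>1}\lambda_i^2)^{3/2}$, we have
\begin{equation}\label{eq:trace}
\tr W^3+(\tr W^2-1)^{3/2}>1 .
\end{equation}
In all three cases $\tr W^2<2$, so the graph contains a triangle.

(a) The component of the triangle is contained in a triangle with one
pendant edge. The spectral radius of that graph is the largest root of
$\lambda^3-\lambda^2-3\lambda+1$. It is less than $2.171$, and
$0.46\cdot2.171<1$.

(b) With one triangle, the left side of (\ref{eq:trace}) is less than
$0.74$. Otherwise the graph is a hinge, with spectral radius
$(1+\sqrt{17})/2<1/0.39$.

(c) Every triangle has a light edge and contributes at most
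$6p^2q<0.248$ to $\tr W^3$. With exactly one triangle,
$\tr W^2\le10p^2+2q^2<1.778$. With exactly two triangles and at least two
light edges, $\tr W^2\le8p^2+4q^2<1.572$. In both cases the left side of
(\ref{eq:trace}) is less than $0.94$.

With two triangles and one light edge, their component is a hinge with
a light spine and at most one pendant edge. We may assume that this
edge is present, and we take the Schur complement of $I-W$ on the
spine. If the pendant edge is attached to the spine, the complement is
positive definite because
\[
(1-3p^2)(1-2p^2)>0.3376>0.3370>(q+2p^2)^2 .
\]
If it is attached to an apex, the complement is positive definite
because $q+2p^2+2p^2/(1-p^2)<0.98$.

With three or more triangles the graph is $K_4$, and its heavy edges
form a cut. If there are none, then $\lambda_1=3q<1$. If they form a
star, then $\lambda_1(\lambda_1-2q)=3p^2$, and $\lambda_1<1$ because
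$3p^2+2q<0.996$. The remaining cut is excluded by hypothesis. \eop

\begin{lem}\label{lem:vol}
(a) A tree pattern with $m$ edges has volume $O(h^m)$.

(b) For $d\ge3$, every pattern with exactly $\kappa_d$ edges has volume
$O(h^{\kappa_d})$.

(c) For $d=2$, the following patterns have volume $O(h^{9/2})$: a
pattern with five vertices and five edges whose cycle contains a long
edge; and a hinge of long edges in which the types of one triangle
satisfy the strict triangle inequalities.
\end{lem}

\pf The neighbors of a point fill a set of volume $O(h)$. Removing
leaves one at a time proves (a).

\step{Intersection of two shells.} Let $V(\rho)$ be the volume of the
set of points joined by long edges of given types to two points at
distance $\rho$. For $d\ge3$ use as coordinates the distances $r_1,r_2$
to these two points. The volume element is a constant times
$y^{d-3}r_1r_2\rho^{-1}dr_1dr_2$, where $y$ is the distance to the line
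through them. Hence $V(\rho)\le Ch^2/\rho$.

For $d=2$ use polar coordinates about the first point. The radius lies
in an interval of length $O(h)$. Given the radius, the cosine of the
angle lies in an interval of length $O(h/\rho)$. Hence
$V(\rho)\le Ch^{3/2}\rho^{-1/2}$. If the two points are themselves joined
by a long edge and the three types satisfy the strict triangle
inequalities, the cosine stays away from $\pm1$, and $V\le Ch^2$.
Integrating over the two apexes and then over the spine gives the
assertions about hinges in (b) and (c).

\step{Patterns with one cycle.} Let there be $m$ edges, and remove
leaves until only the cycle remains. Suppose first that its edges are
long. Integration over one vertex gives $V(\rho)$, where $\rho$ is the
distance between its neighbors. Next integrate over one of these
neighbors. The mean of $|x-x_0|^{-1}$ for $d\ge3$, or of
$|x-x_0|^{-1/2}$ for $d=2$, over a sphere of radius at least $1/2$ is
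bounded uniformly in $x_0$. So this integration contributes $O(h)$, and
a path remains. The volume is $O(h^m)$ for $d\ge3$ and $O(h^{m-1/2})$
for $d=2$.

If a planar cycle has both a long edge and an edge of type $0$, two
such edges meet at a vertex. This vertex lies in the intersection of
an annulus of width $O(h)$ and a disc of radius $O(\sqrt h)$, which has
area $O(h^{3/2})$. We again obtain $O(h^{m-1/2})$. This proves (c).

\step{The remaining patterns.} In (b) there remain patterns with at
least two independent cycles and $d\ge5$. They have
$v\le\kappa_d-1\le d$ vertices. Lebesgue measure on $v-1$ vectors in
$\R^d$ induces on their Gram matrix a density proportional to
$\det^{(d-v)/2}$ \cite[Theorem~2.1.14]{muirhead}, which is locally
bounded. The squared distances are linear coordinates on Gram
matrices. All of them are bounded, and $\kappa_d$ of them are confined
to intervals of length $O(h)$. \eop

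\begin{lem}\label{lem:test}
For a suitable $A$ and all small $h$ we have $\int M_h\,d\mu\le-0.01$.
Moreover, there is a symmetric matrix $E$, depending on the locations,
such that
\[
[M_h]-E\succeq0,\qquad \E\|E\|_F^2\le Cnh^{\kappa_d},
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{lem}

\pf For $d=2$ the integral is $5-10(0.46)-0.41=-0.01$. For $d\ge3$ it is
$2d+1-4dp-(2d-1)q$. In the last three columns of
Table~\ref{tab:kappa} this equals $1.46-0.76d$, $1.39-0.34d$ and
$1.25-0.126d$, respectively.

Call a component \textit{bad} if its block of $[M_h]$ is not positive
semidefinite. Let $E$ be the off-diagonal part of the bad blocks. Then
$[M_h]-E\succeq0$, and $\|E\|_F^2$ is at most the number of edges in bad
components. We must show that this number has mean $O(nh^{\kappa_d})$.

In a bad component choose a vector $z$ with $z^T[M_h]z<0$, and call the
edge $ij$ \textit{active} if $[M_h]_{ij}z_iz_j<0$. Two facts follow.
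\begin{itemize}
\item[(A)] Every active cycle has an even number of edges with
$[M_h]_{ij}>0$, that is, of type $0$ or $1$. To see this, multiply
$[M_h]_{ij}z_iz_j$ around the cycle.
\item[(B)] If the active edges are given weights at least
$|[M_h]_{ij}|$, their adjacency matrix has an eigenvalue greater than
one. To see this, test it on the vector $(|z_i|)$.
\end{itemize}

\step{Dimensions $d\ge3$.} In a component with at least $\kappa_d$
edges, every edge lies in a connected subgraph with exactly $\kappa_d$
edges. By Lemma~\ref{lem:vol}(b) these components contribute
$O(nh^{\kappa_d})$. By (A), (B) and Lemma~\ref{lem:spec}, a smaller
component can be bad only if $d\ge10$ and it is a $K_4$ with a
four-cycle of type $1$ and diagonals $u_1u_2$, $u_3u_4$ of type $\sqrt2$
or $2$. In that case
\[
|u_1+u_2-u_3-u_4|^2=\sum_{i\le2<j}|u_i-u_j|^2-|u_1-u_2|^2-|u_3-u_4|^2
\le Ch .
\]
The path $u_1u_3u_2$ has volume $O(h^2)$, and it confines $u_4$ to a ball
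of radius $O(\sqrt h)$. The total volume is $O(h^{2+d/2})=O(h^7)$.

\step{The plane: at least five vertices.} In a component with at least
six vertices, every edge lies in a tree with five edges. These
components contribute $O(nh^5)$. The other components have at most ten
edges each, so it suffices to count the bad ones. By (B) and
Lemma~\ref{lem:spec}(a), each has at least five active edges, and hence
four or five vertices.

Consider a component with five vertices. If some cycle contains a long
edge, we extend that cycle to a spanning pattern with five edges. By
Lemma~\ref{lem:vol}(c) there are $O(nh^{9/2})$ such components on
average.

Suppose that no cycle contains a long edge and that the component is
bad. It has an active cycle, whose edges all have type $0$. By (A) this
cycle has length four. No long edge joins two of its vertices, and at
most one long edge joins them to the fifth vertex. The first two terms
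of (\ref{eq:M2}) give a matrix $\succeq0.54\,I$, since $\chi$ is
positive definite. A single long edge adds a matrix of norm at most
$0.46$. Thus the component is not bad.

\step{The plane: four vertices.} The active edges contain a hinge. A
triangle with an edge of type $0$ has types $(0,r,r)$, which violates
(A). So does a triangle of types $(1,2,3)$. The only other degenerate
triple of types is $(1,1,2)$, and triples that violate the triangle
inequality do not occur for small $h$. By Lemma~\ref{lem:vol}(c), it
remains to exclude an active hinge made of two triangles of types
$(1,1,2)$.

Put the spine on the first coordinate axis. Subtracting squared edge
lengths shows that the first coordinates of the four points are within
$O(h)$ of
\[
(0,1,2,3),\qquad(0,1,1,2)\qquad\mbox{or}\qquad(0,1,2,2),
\]
up to translation and reflection. The second coordinates are
$O(\sqrt h)$. The sixth distance is therefore $3+O(h)$ in the first case
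and $O(\sqrt h)$ in the other two, with constants independent of $A$.
We choose $A$ so large that the corresponding entry of $[M_h]$ equals
$-0.46$ in the first case, and equals some $y\in[0.45,0.46]$ in the
other two.

Replace the five active entries by their extreme values, $0.46$ for
type $1$ and $-0.41$ for type $2$. This can only decrease
$z^T[M_h]z$. But the resulting matrix is positive definite in each
case, as we see by splitting it into even and odd blocks under its
symmetries. The blocks of size one are $1-y$ and $1.41$. Up to
congruence, the other blocks in the three cases are
\[
\begin{pmatrix}0.54&0.05\\0.05&1.46\end{pmatrix},\
\begin{pmatrix}1.46&0.87\\0.87&0.54\end{pmatrix};\quad
\begin{pmatrix}0.59&0.92\\0.92&1+y\end{pmatrix};\quad
\begin{pmatrix}1&0.46&-0.41\\0.46&1&0.46\\-0.41&0.46&\frac{1+y}2
\end{pmatrix}.
\]
Their determinants exceed $0.78$, $0.03$, $0.009$ and $0.018$, and their
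smaller leading minors are positive. This contradicts
$z^T[M_h]z<0$. \eop

\subsection{Risk of a Sum of Squares}

\begin{theo}{\rm (Lower Bound.)}\label{th:lower}
For every $d\ge2$ and $\alpha\ge0$,
\[
R_n^+(\cG_\alpha)\ge c\,n^{-\beta/(2\beta+\kappa_d)} .
\]
The same bound, with $\alpha=0$, holds for $R_n^+(\cG)$.
\end{theo}

\pf Let $Q\succeq0$ have root mean square error at most $\epsilon$ on
the class. The same bound then holds for the covariance $\one_0$. For
$\cG_\alpha$ this is because $\one_0\in\cG_\alpha$. For $\cG$, use
$\chi(\cdot/t)\in\cG$ with $t<1$. It has the same value of $\phi$ as
$\one_0$, and it gives the same conditional law of the data when all
spacings exceed $t$. Let $t\downarrow0$ and apply monotone convergence.

\step{Variance.} Under $\one_0$, the variance of ${\bf X}^TQ{\bf X}$
given the locations is $2\|Q\|_F^2$. Hence
\begin{equation}\label{eq:QF}
\E\|Q\|_F^2\le\epsilon^2 .
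\end{equation}

\step{Bias.} For $G$ in the class, and for $G=\one_0$, we have
\begin{equation}\label{eq:bias}
\Big|\E\,\tr(Q[G])-\int G\,d\mu\Big|\le\epsilon .
\end{equation}
Let $m_h$ be $M_h$ without its $\one_0$ term. Integration by parts in the
radius, using (\ref{eq:bessel}), gives for $1\le r\le3$ and every $j$
\[
|\hat\psi_{r,h}(k)|\le C_j\,h\,(1+|k|)^{-(d-1)/2}(1+h|k|)^{-j}.
\]
It follows that $\int(1+|k|)^\alpha|\hat m_h|\,dk\le Ch^{-\beta}$; the
$\chi$ term in (\ref{eq:M2}) contributes only $O(h^{-\alpha/2})$. Also
$\int\hat m_h^2\le C$ by Plancherel's theorem. Take the positive and
negative parts of $c\,h^\beta(2\pi)^{-d}\hat m_h$ as spectral densities.
For small $c$ this expresses $c\,h^\beta m_h$ as a difference of two
members of $\cG\cap\cG_\alpha$. By (\ref{eq:bias}), linearity and
Lemma~\ref{lem:test},
\[
\E\,\tr(Q[M_h])\le-0.01+C\epsilon h^{-\beta}.
\]

\step{Positivity.} Since $Q$ and $[M_h]-E$ are positive semidefinite,
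(\ref{eq:QF}) and the Cauchy--Schwarz inequality give
\[
\E\,\tr(Q[M_h])\ge\E\,\tr(QE)\ge-C\epsilon\,(nh^{\kappa_d})^{1/2}.
\]
Thus $0.01\le C\epsilon\,[h^{-\beta}+(nh^{\kappa_d})^{1/2}]$. Take
$h=n^{-1/(2\beta+\kappa_d)}$. \eop

\section{Sample Constraints that Attain the Bound}
\label{sec:upper}

The lattice Laplacian uses $2d+1$ points in a rigid cross, and
accurate copies of the cross are very rare in a random sample. We
produce the three spherical terms of $\mu$ from more frequent
configurations. The other terms that these create are then cancelled
by adding further squares.

\subsection{Averages over Random Stencils}

\begin{defi}
A stencil is a random measure $\Lambda=\sum_{i=1}^mc_i\delta_{u_i}$,
where $m$ is fixed, $u_1=0$, and the real coefficients $c_i$ are
functions of the random points. Its lag measure is
\[
\nu_\Lambda=\E\sum_{i,j}c_ic_j\,\sigma_{|u_i-u_j|}.
\]
It has cost at most $D$, where $D\ge1$, if in every subset of two or
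more of its points the differences from one of them have a joint
density bounded by $D$.
\end{defi}

If the diameter is bounded, it suffices, up to a constant, to bound the
density of $(u_2,\ldots,u_m)$. We measure the fluctuations due to the
finite domain by
\[
\cE(G)^2=\iint w(k)w(k')\,e^{-L^2|k-k'|^2}H(dk)H(dk').
\]

\begin{lem}\label{lem:sample}
Let $\Lambda$ have cost at most $D$ and diameter at most $L/4$. Suppose
that $\sum c_i^2\le C_0$ and $|\hat\Lambda|^2\le C_0w$ almost surely. Then
there is a sum of squares $T$ such that, for every covariance
(\ref{eq:G}),
\[
\E T=\int G\,d\nu_\Lambda,\qquad
{\rm Var}\,T\le C\big[D\|G\|_w^2/n+\cE(G)^2\big].
\]
Here $C$ also depends on $m$ and $C_0$.
\end{lem}

\pf Let $t$ be uniform in the cube of side $L/2$ concentric with
$\Omega_n$, independently of $\Lambda$. Let $Y$ be the density of
$(t+u_1,\ldots,t+u_m)$ relative to the uniform law on $\Omega_n^m$. For
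an ordered $m$-tuple of distinct sampling points, put
$Z=\sum_lc_lX(s_{i_l})$, with the coefficients evaluated at that
configuration. Let $T$ be the average of $YZ^2$ over all such tuples.
Its mean is as stated. We classify the pairs of tuples in $\E T^2$ by
their overlap, as is usual for $U$-statistics \cite{hoeffding}.

\step{Overlapping tuples.} A proportion $O(n^{-r})$ of the pairs share
exactly $r\ge1$ indices. Given the locations, $Z$ is Gaussian with
variance at most $C_0\|G\|_w$. So the conditional mean of $Z^2Z'^2$ is at
most $C\|G\|_w^2$. Integrating out the points that are not shared bounds
$\E[YY']$ by the supremum of an $r$-point marginal of $Y$, which is at
most $CDL^{d(r-1)}$. These pairs contribute $O(D\|G\|_w^2/n)$.

\step{Disjoint tuples.} By the Gaussian fourth-moment formula, these
contribute at most $(\E T)^2+2\E|\Gamma|^2$, where
\[
\Gamma=\int\hat\Lambda(k)\overline{\hat\Lambda'(k)}\,
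e^{ik\cdot(t-t')}H(dk)
\]
and $(\Lambda',t')$ is an independent copy of $(\Lambda,t)$. The nugget
is absent because the two placements are almost surely disjoint. The
density of $t-t'$ is at most a constant times the $N(0,2L^2I)$ density.
Integrating $|\Gamma|^2$ against the latter gives
$\E|\Gamma|^2\le C\cE(G)^2$. \eop

\subsection{Selection of Configurations}

A \textit{framework} is a graph with prescribed edge lengths and a
coefficient $c_i$ at each vertex. Put $b_0=\sum c_i^2$, and let $b_r$ be
twice the sum of $c_ic_j$ over the edges of length $r$. We use the
frameworks of Table~\ref{tab:frames}.

\begin{table}[h]
\small
\begin{tabular}{l|l|c|l}
 &Vertices, with their coefficients&Edges&$(b_0;b_1,b_{\sqrt2},b_2)$\\
\hline\hline
$F_1$&center $-5$; leaves $5,5,2$; first two at distance $\sqrt2$
 &4&$(79;-120,50,0)$\\
$F_2$&center $-40$; leaves $35,35,14,14$; first two at distance $2$
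 &5&$(4442;-7840,0,2450)$\\
$F_3$&spine $4,4$; two apexes $-3$&5&$(50;-96,32,0)$\\
$F_4(r)$&spine $4,4$; two apexes $3$; all edges of length $r$
 &5&$b_0=50,\ b_r=128$\\
$F_5$&spine $17,15$; two apexes $-13$; leaf $-7$ joined to $17$
 &6&$(901;-1902,510,0)$\\
$F_6$&triangle $5,5,5$ of side $\sqrt2$; vertex $-6$ joined to all
 &6&$(111;-180,150,0)$\\
$F_7(r)$&regular tetrahedron $1,1,1,1$ of side $r$&6&$b_0=4,\ b_r=12$\\
$F_8$&spine $3,3$; three apexes $-2$&7&$(30;-72,18,0)$\\
\hline
\end{tabular}
\caption{Frameworks. A center is joined to all the leaves, and an apex
to both ends of the spine. Unless stated otherwise, spines have length
$\sqrt2$ and the other edges have length $1$.}\label{tab:frames}
\end{table}

\begin{lem}\label{lem:frames}
There is a number $b_*<2d+1$ with the following property. For small
$h$ there are at most three stencils of cost $O(h^{-\kappa_d})$, with
coefficients independent of $h$ and with all interpoint distances in a
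fixed compact subset of $(0,\infty)$, whose lag measures add up to
\[
\gamma_h=b_*\delta_0-4d\,\sigma_{1,h}+2(d-1)\sigma_{\sqrt2,h}
+\sigma_{2,h}+f_h .
\]
Here $\sigma_{r,h}$ is a probability mixture of measures $\sigma_{r'}$
with $|r'-r|\le Ch$, and $f_h$ is a function that converges in $L^1$ to
some $f_0$ as $h\to0$.
\end{lem}

\pf We give a framework a weight $t\ge0$ by multiplying its coefficients
by $\sqrt t$. Each of the following combinations has
$(b_1,b_{\sqrt2},b_2)=(-4d,2d-2,1)$, and its total $b_0$ is the number
$b_*$ shown:
\[
\begin{array}{lll}
d=2:&\frac1{25}F_1+\frac1{2450}F_2,
 &b_*=\frac{79}{25}+\frac{4442}{2450};\\[4pt]
d=3,4:&\frac d{24}F_3+\frac{d-3}{192}F_4(\sqrt2)+\frac1{128}F_4(2),
 &b_*=\frac{25}{64}(6d-1);\\[4pt]
5\le d\le9:\ &\frac{4d+6}{3225}F_5+\frac{147d-317}{16125}F_6
 +\frac1{12}F_7(2),\quad&b_*=\frac{34337d-2782}{16125};\\[4pt]
d\ge10:&\frac d{18}F_8+\frac{d-2}{12}F_7(\sqrt2)+\frac1{12}F_7(2),
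 &b_*=2d-\frac13 .
\end{array}
\]
In each case $b_*<2d+1$. The closest cases are $d=2,4,9$, where $b_*$ is
less than $4.974$, $8.985$ and $18.993$.

Realize each framework in $\R^d$ with distinct points and first vertex
at the origin. Choose the angles between apexes about a spine, and the
directions of the unconstrained leaves, generically. Then every
non-edge distance changes to first order when a suitable apex or leaf
is rotated.

Except in $F_2$, the vertices can be ordered so that each is joined to
earlier ones by linearly independent edges. The edge lengths are then
part of a smooth local coordinate system, and we call them the
\textit{tight} coordinates. We take them independent and uniform within
$h$ of their prescribed values.

For $F_2$ use polar coordinates about the center. The tight coordinates
are the four radii, uniform within $h$ of $1$, and the angle between
the first two leaves, uniform within $\sqrt h$ of $\pi$. These two
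leaves are then at distance $2+O(h)$.

In all cases let the remaining coordinates be independent and uniform
in small fixed intervals. The cost is $O(h^{-9/2})$ for $F_2$, and
$O(h^{-e})$ for any other framework with $e$ edges. The edges give the
spherical terms of $\gamma_h$. Each non-edge distance has a
nonvanishing derivative in a coordinate that is not tight. A change of
variables in that coordinate shows that it has a density, which
converges in $L^1$ as the tight coordinates tend to their prescribed
values. These distances give $f_h$. \eop

We write $\gamma$ for the weak limit of $\gamma_h$. Thus
\begin{equation}\label{eq:slack}
\mu-\gamma=(2d+1-b_*)\delta_0-f_0 .
\end{equation}

\subsection{Filtering of Low Frequencies}

Since $\hat\mu$ vanishes to fourth order at zero, we need stencils that
annihilate affine functions, as in Matheron's theory \cite{matheron}.
We obtain them from a random quadrature rule that is exact on such
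functions, an idea that goes back to \cite{ez}.

Perturb the vertices of a regular simplex centered at $0$ by small
independent vectors with a smooth compactly supported density, and
apply a uniform random rotation. Put at each vertex a mass equal to
the corresponding barycentric coordinate of $0$. This gives a random
probability measure with barycenter $0$, whose mean is a smooth,
radial, compactly supported density $g$. Split each atom once more by
an independent translated copy of the same measure, and scale the
result by $\ell>0$. Call the outcome $\Theta$. We keep the intermediate
points with coefficient zero, so that the coefficients are functions
of the points. All these points have a bounded joint density with
bounded support, and $\E\hat\Theta(k)=\hat g(\ell k)^2$. Put
\[
P(k)=\big[1-\hat g(\ell k)^2\big]^2,\qquad
\hat\upsilon(k)=\E|\hat\Theta(k)-\E\hat\Theta(k)|^2 .
\]
Then $0<P(k)\le\min(1,C\ell^4|k|^4)$ for $k\ne0$. For fixed $\ell$ we have
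$P\asymp w$. Taylor's formula gives $|1-\hat\Theta|^2\le Cw$, and hence
$\hat\upsilon\le Cw$. The measure $\upsilon$ is an atom
$\upsilon_0\delta_0$ plus a bounded radial function of compact support.

Let $\Xi$ be $\delta_0$ minus the average of $N$ independent copies of
$\Theta$. For a stencil $\Lambda$ of finite cost, the \textit{filtered}
stencil is $\Lambda^\sharp=\sum_ic_i\,\delta_{u_i}*\Xi_i$, where the
$\Xi_i$ are independent copies of $\Xi$. If $\nu$ and $\nu^\sharp$ are the
two lag measures, independence gives
\begin{equation}\label{eq:filter}
\hat\nu^\sharp=P\hat\nu+\nu(\{0\})\,\hat\upsilon/N,\qquad
\nu^\sharp(\{0\})=(1+\upsilon_0/N)\,\nu(\{0\}).
\end{equation}
If $\Lambda$ has bounded coefficients, then so does $\Lambda^\sharp$, and
$|\hat\Lambda^\sharp|^2\le Cw$. Filtering adds a constant to the
diameter and multiplies the cost by at most a constant. To check the
latter, split a subset of the points into clusters according to the
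index $i$. The differences within clusters have a bounded joint
density. Given all the offsets, the differences between representatives
of the clusters are translates of differences of the $u_i$.

\begin{lem}\label{lem:filter}
One can choose $\ell$, $N$ and a radial measure $\mu^*$ so that:

(a) the transformation (\ref{eq:filter}) takes $\mu^*$ to $\mu$;

(b) $\mu^*-\mu$ is an atom at $0$ plus a bounded, rapidly decreasing
function;

(c) $\inf_k[\hat\mu^*(k)-\hat\gamma(k)]>0$.
\end{lem}

\pf Put $t_N=(2d+1)/(1+\upsilon_0/N)$ and $\mu'=\mu-t_N\upsilon/N$, so
that $\mu'(\{0\})=t_N$. Define $\hat\mu^*=\hat\mu'/P$. Both $\hat\mu'$ and
$P$ are power series in $|k|^2$. The first is $O(|k|^4)$, and the second
has a nonzero coefficient of $|k|^4$. Hence the quotient is smooth. At
infinity $1/P-1$ decreases rapidly with all its derivatives, while
$\hat\mu'$ has bounded derivatives. Thus $\mu^*-\mu'$ is a Schwartz
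function. This proves (b). It also gives $\mu^*(\{0\})=t_N$, and (a)
follows.

By (\ref{eq:slack}) and the Riemann--Lebesgue lemma, there is a $k_0$
such that, for every $\ell$,
\[
\hat\mu/P-\hat\gamma\ge\hat\mu-\hat\gamma\ge(2d+1-b_*)/2\qquad(|k|\ge k_0).
\]
For $|k|\le k_0$ we have $\hat\mu/P\ge c\ell^{-4}$ by (\ref{eq:w}), and
$\hat\gamma$ is bounded. Fix $\ell$ so small that
$\hat\mu/P-\hat\gamma$ has a positive infimum. Since $\hat\upsilon/P$ is
bounded, (c) holds for large $N$. \eop

\subsection{Error of the Sample Constraints}

\begin{theo}{\rm (Upper Bound.)}\label{th:upper}
There is a constant $B$ such that, for all small $h$, there is a sum of
squares $T_h^+$ which satisfies, for every covariance (\ref{eq:G}),
\begin{equation}\label{eq:upper}
\big\{\E[T_h^+-\phi(G)]^2\big\}^{1/2}\le C\Big[h^{(d-1)/2}
H\big(|k|\ge\tfrac1{Bh}\big)+\frac{\|G\|_w}{(nh^{\kappa_d})^{1/2}}
+\cE(G)\Big].
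\end{equation}
There is also a quadratic estimator $T_h$, not required to be a sum of
squares, which satisfies (\ref{eq:upper}) with $\kappa_d$ replaced by
$1$.
\end{theo}

\pf We approximate $\mu^*$ by a sum of lag measures and then filter. By
(\ref{eq:slack}) and Lemma~\ref{lem:filter}, there is an $\eta>0$ such
that
\[
\mu^*-\gamma-2\eta\delta_0=b'\delta_0+f,\qquad f\in L^1,\qquad
b'+\hat f\ge\eta .
\]
In particular $b'\ge\eta$.

\step{A stencil of bounded cost.} Take a radial Schwartz function $f_1$
close to $f$ in $L^1$. Then $b'+\hat f_1\ge\eta/2$, and
$(b'+\hat f_1)^{1/2}=\sqrt{b'}+\hat f_2$ for a real radial Schwartz
function $f_2$. Let $f_3$ be the restriction of $f_2$ to a large
centered ball $U$, and let $v_1,\ldots,v_J$ be independent and uniform
in $U$. The stencil
$\sqrt{b'}\delta_0+|U|J^{-1}\sum_jf_3(v_j)\delta_{v_j}$ has lag measure
\[
\nu_1=(\sqrt{b'}\delta_0+f_3)*(\sqrt{b'}\delta_0+f_3)
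+J^{-1}\big(|U|\,\|f_3\|_2^2\,\delta_0-f_3*f_3\big).
\]
Given $\eta'\in(0,\eta)$, we can therefore choose $f_1$, $U$ and $J$,
independently of $h$ and $n$, so that
\begin{equation}\label{eq:nu1}
\|\mu^*-\gamma-2\eta\delta_0-\nu_1\|\le\eta' .
\end{equation}

\step{The remainder.} Write $\mu^*-\gamma_h-\nu_1=b\delta_0+\zeta$, where
$\zeta(\{0\})=0$. The number $b$ does not depend on $h$, and $b\ge\eta$ by
(\ref{eq:nu1}). Uniformly in $h$, the radial measure $\zeta$ has bounded
total variation, a bounded density near $0$, and rapidly decreasing
tails. Hence
\begin{equation}\label{eq:zeta}
\int\big(|x|^{1-d}+|x|^d\big)\,|\zeta|(dx)\le C .
\end{equation}
Fix a real radial Schwartz function $K$ with $\hat K=1$ on the unit
ball, put $K_t=t^{-d}K(\cdot/t)$, and define
\[
\lambda=(K_{Bh}*\zeta)\,\one_{\{|x|\le L/8\}} .
\]
We have $\|K_t*(\sigma_r-\sigma_{r'})\|_1\le\|\nabla K\|_1|r-r'|/t$.
Lemma~\ref{lem:frames} and (\ref{eq:nu1}) then give
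\[
\|\lambda\|_1\le\|K\|_1\big(\eta'+\|f_h-f_0\|_1\big)+C/B .
\]
Choose $\eta'$ small and $B$ large. For all small $h$ we obtain
$\|\lambda\|_1\le b$ and $Bh\le1$.

Since $\sigma_r$ gives mass at most $C(t/r)^{d-1}$ to any ball of radius
$t$, we have $\|K_t*\sigma_r\|_\infty\le Ct^{-1}r^{1-d}$. With
(\ref{eq:zeta}) this gives $\|\lambda\|_\infty\le C/h$. By
(\ref{eq:bessel}) and (\ref{eq:zeta}),
$|\hat\zeta(k)|\le C|k|^{-(d-1)/2}$. Again by (\ref{eq:zeta}), the
truncation at $L/8$ removes mass $O(L^{-d})$. Therefore
\begin{equation}\label{eq:symbol}
|\hat\lambda(k)-\hat\zeta(k)|\le
Ch^{(d-1)/2}\,\one_{\{|k|\ge1/(Bh)\}}+C/n .
\end{equation}

\step{A two-point stencil.} Let $\varpi_0$ be the uniform density on the
unit ball, and draw $u$ from the density
$\varpi=[\,|\lambda|+(b-\|\lambda\|_1)\varpi_0]/b$. Choose $\vartheta(u)$
with $\sin2\vartheta=\lambda(u)/(b\,\varpi(u))$. The stencil
$\sqrt b\,(\cos\vartheta\,\delta_0+\sin\vartheta\,\delta_u)$ has cost
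$O(1/h)$ and lag measure $b\delta_0+\lambda$.

\step{The estimator.} The stencils of Lemma~\ref{lem:frames} and the two
just constructed have total lag measure
\[
\gamma_h+\nu_1+b\delta_0+\lambda=\mu^*+\lambda-\zeta .
\]
Filter each of them, apply Lemma~\ref{lem:sample}, and let $T_h^+$ be
the sum of the resulting estimators. All costs are $O(h^{-\kappa_d})$,
so the standard deviation is bounded by the last two terms of
(\ref{eq:upper}). The measure $\lambda-\zeta$ has no atom at $0$. By
(\ref{eq:pair}), (\ref{eq:filter}) and Lemma~\ref{lem:filter}(a),
\[
\E T_h^+-\phi(G)=\int P\,(\hat\lambda-\hat\zeta)\,dH .
\]
Now (\ref{eq:symbol}) and $P\le Cw$ give (\ref{eq:upper}).

\step{The signed estimator.} Take instead $\zeta=\mu^*-t_N\delta_0$, which
satisfies (\ref{eq:zeta}), and $b=t_N+\|K\|_1\|\zeta\|$. Define $\lambda$
and the two-point stencil as before. From the estimator of its
filtered version subtract $b-t_N$ times the estimator of the filtered
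stencil $\delta_0^\sharp$. Before filtering, the net lag measure is again
$\mu^*+\lambda-\zeta$, and the costs are now $O(1/h)$. \eop

\section{Optimal Convergence Rates}
\label{sec:rates}

\begin{lem}\label{lem:erg}
For every covariance (\ref{eq:G}),
\[
\cE(G)^2\le C\|G\|_w\int w(k)(1+L|k|)^{1-d}H(dk).
\]
If $H$ has a density $f$, then also $\cE(G)^2\le CL^{-d}\int w^2f^2$.
\end{lem}

\pf If $\vartheta$ is the angle between $k$ and $k'$, then
$|k-k'|\ge|k|\vartheta/\pi$. The mean of $e^{-L^2|k-k'|^2}$ over the
direction of $k'$ is thus at most $C(1+L|k|)^{1-d}$. The first bound
follows because $H$ is rotation invariant. The second is Young's
convolution inequality. \eop

\begin{theo}{\rm (Optimal Rate for Sums of Squares.)}\label{th:main}
Under Conditions 1 and 2, for every $d\ge2$ and $\alpha\ge0$,
\[
R_n^+(\cG_\alpha)\asymp n^{-\beta/(2\beta+\kappa_d)},\qquad\mbox{whereas}
\qquad R_n(\cG_\alpha)\le Cn^{-\beta/(2\beta+1)} .
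\]
For $2\le d\le5$, both statements hold for $\cG$ with $\beta=(d-1)/2$. In
particular, $R_n^+(\cG)\asymp n^{-1/11}$ for $d=2$ and
$R_n^+(\cG)\asymp n^{-1/7}$ for $d=3$.
\end{theo}

\pf The lower bounds are Theorem~\ref{th:lower}. On each class the first
term of (\ref{eq:upper}) is $O(h^\beta)$, and $\|G\|_w\le1$. On
$\cG_\alpha$, Lemma~\ref{lem:erg} gives $\cE\le Cn^{-1/2}$. For $d\le5$ we
have $w(k)\le|k|^{d-1}$, so on $\cG$ it gives
$\cE\le CL^{-(d-1)/2}\le Cn^{-\beta/(2\beta+1)}$. Use $T_h^+$ with
$h=n^{-1/(2\beta+\kappa_d)}$, and $T_h$ with $h=n^{-1/(2\beta+1)}$. \eop

The last result concerns a fixed field in the original units. It
covers the regime $|\Omega_n|\propto n^\delta$, $0<\delta<1$, of
\cite{eh06}.

\begin{theo}{\rm (Relative Consistency.)}\label{th:cons}
Assume Conditions 1 and 2, with $|\Omega_n|\to\infty$ and $a\le1$. Let
$h\to0$ and $nh^{\kappa_d}\to\infty$. Then, for every fixed non-constant
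covariance (\ref{eq:G}), the ratio $2d\,T_h^+/\phi_2(a)$ tends to $1$ in
mean square.
\end{theo}

\pf Apply (\ref{eq:upper}) to $G(a\,\cdot)$ and divide by
$\phi\asymp\|G(a\,\cdot)\|_w$. The first two terms are
$O(h^{(d-1)/2})$ and $O((nh^{\kappa_d})^{-1/2})$. By
Lemma~\ref{lem:erg}, the square of the third is at most a constant
times
\[
\frac{\int w(ak)\,(1+|\Omega_n|^{1/d}|k|)^{1-d}H(dk)}
{\tau^2+\int w(ak)\,H(dk)} .
\]
The denominator is at least $a^4\|G\|_w>0$. For $0<\epsilon<1$, the
frequencies $|k|\le\epsilon$ contribute at most
$\epsilon^4G(0)/\|G\|_w$. The others contribute at most
$(|\Omega_n|^{1/d}\epsilon)^{1-d}$. Let $n\to\infty$ and then
$\epsilon\to0$. \eop

\begin{rem}{\rm
The loss comes from requiring the estimator to be both nonnegative and
quadratic. The estimator $\max(T_h,0)$ is nonnegative and has the faster
rate, but it is not a quadratic form. That faster rate is the familiar
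one of kernel smoothing in one variable, and it is included only for
comparison.}
\end{rem}

\begin{rem}{\rm
For $d=2$ and $\alpha=1$, the class of the exponential model, the two
rates are $n^{-1/5}$ and $n^{-3/8}$. For $\alpha>0$ our lower bound uses
the fact that $\cG_\alpha$ allows a nugget, and we do not claim it for
the subclass with $\tau=0$. The result for $\cG$ involves continuous
covariances only. The constants in Theorem~\ref{th:upper} have not been
optimized, and the construction is meant to show that the exponents
are attained.}
\end{rem}

\end{document}
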